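\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\meas}{meas}

\title{\bf Set input-to-state stability under input delays for semilinear systems: an exact condition for universal robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which input delays preserve set input-to-state stability (ISS) in every semilinear feedback loop with a given linear part. The plant evolves in a Banach space, the feedback uses a nonzero bounded linear measurement, and the nonlinearities are Lipschitz on bounded sets. To each measurable delay $\tau$, possibly unbounded, we attach a size $d(\tau)$ computed from the semigroup and the measurement. If $d(\tau)$ is small, an ISS estimate for a bounded set survives with the same transient bound and the same gain, up to a small offset and for data in a large ball. If $d$ does not tend to zero along a sequence of delays, then infinitely many of them cause finite escape, from bounded data, in a loop that is ISS without delay. The result contains the small-delay theorem of Sinha, Mor\u{a}rescu and Srikant. In finite dimensions the condition says that the moving average of $\min\{\tau,1\}$ tends to zero uniformly. Under state feedback, all loops tolerate small constant delays exactly when the semigroup is norm continuous for positive times. In complex Hilbert spaces, all nonlinear loops tolerate small constant delays exactly when all linear loops with bounded coefficients do. Three examples illustrate the condition.
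\end{abstract}

\section{Introduction}
A feedback law is rarely applied at the instant for which it was computed. Transmission, sampling and loss of data all delay the input, and the delay may vary irregularly and occasionally be long. Since controllers are usually designed on a delay-free model, one needs to know which delays can be neglected.

For nonlinear systems with disturbances, the natural framework is ISS \cite{sontag}. Teel \cite{teel} used a Razumikhin theorem to prove that ISS of an equilibrium survives small input delays with the same gain, at the price of an offset and a restriction on the data. Ne\v{s}i\'c and Teel \cite{nesicteel} obtained a similar statement for networked control. Global results without offset are available under additional Lyapunov conditions \cite{mmd}, and for globally Lipschitz, exponentially stable loops \cite{pepefridman,dpf}. Sufficient conditions involving averages of the delay appear in \cite{mmn}.

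In the study of oscillation and synchronization the target is a set. Efimov, Schiffer and Ortega \cite{efimov} treat multistable systems in which the delayed terms are added to the input. Our starting point is Theorem 4 of Sinha, Mor\u{a}rescu and Srikant \cite{sms}. It extends Teel's result to a compact invariant set containing the origin, for an ordinary differential equation with a smooth ISS-Lyapunov function and a small constant delay.

For distributed plants, arbitrarily small delays can destroy stability \cite{datko}. The linear theory provides high-frequency conditions on the transfer function \cite{lrw} and criteria in terms of the solution operators of the delayed equation \cite{guo}. It also provides sufficient conditions based on norm continuity or compactness \cite{bp,bf}; see \cite{lrt} for sampling. For nonlinear systems, the trajectory-based method \cite{mnt,angeli,tan} derives practical ISS from closeness of solutions on finite intervals. That method does not say which delays produce such closeness.

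This article answers the question for all loops that share a generator $G$ and a nonzero bounded measurement operator $C$. The nonlinearities are Lipschitz on bounded sets, and the input operator may be unbounded if it is $L^p$-admissible for some $p<\infty$. The contributions are the following.
\begin{enumerate}
\item We introduce a size $d(\tau)$ for arbitrary measurable delays. When it is small, any ISS estimate for a bounded set is retained, with an offset and a restriction (Theorem \ref{th:rob}). The theorem of \cite{sms} follows, for every compact set and every delay that is small on average (Corollary \ref{cor:ode}).
\item The condition cannot be weakened. Unless $d(\tau_j)\to0$, the delays $\tau_j$ cause finite escape in some ISS loop (Theorem \ref{th:iff}).
\item For globally Lipschitz loops with an exponential ISS estimate and bounded delays, the offset and the restriction can be removed if the set lies in $\ker C$. The set may then be unbounded (Theorem \ref{th:exp}).
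\item We express the condition through averages of the delay, through norm continuity and, for constant delays in Hilbert spaces, through the resolvent (Theorems \ref{th:nc} and \ref{th:hilbert}).
\end{enumerate}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} contains the results, their proofs and a comparison with earlier work. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We use the comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ in their usual sense. The class $\mathcal G$ consists of the continuous nondecreasing maps $\R_{\geqslant0}\to\R_{\geqslant0}$ that vanish at zero. The spaces $X,Y,Z,U,W$ are Banach spaces, with norms written $|\cdot|$. Complex spaces are regarded as real ones unless stated otherwise. The symbol $\|\cdot\|$ denotes the norm of an operator or the essential supremum norm of a signal. For a nonempty set $A\subset X$ we put $|x|_A=\inf_{z\in A}|x-z|$.

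\subsection{Set stability in the absence of delay}
Throughout, $G$ generates a strongly continuous semigroup $T$ on $X$ with $\|T(t)\|\leqslant Me^{\omega t}$, where $M\geqslant1$ and $\omega\geqslant0$. The operator $C:X\to Y$ is linear, bounded and nonzero. We refer to \cite{en} for standard semigroup theory.

Let $1\leqslant p<\infty$. A bounded operator $B$ from $Z$ to the extrapolation space $X_{-1}$ is \emph{$L^p$-admissible} if $\int_0^tT(t-s)Bg(s)\,ds\in X$ for all $t>0$ and $g\in L^p(0,t;Z)$. By \cite{weiss}, this integral is then a continuous $X$-valued function of $t$, and for each $N>0$ there is $\kappa_N$ such that
\begin{equation}\label{eq:adm}
\Big|\int_0^tT(t-s)Bg(s)\,ds\Big|\leqslant\kappa_N\|g\|_{L^p(0,t)},\qquad 0\leqslant t\leqslant N.
\end{equation}
Every bounded $B:Z\to X$ is $L^1$-admissible.

\begin{defn}[Loop]
A loop over $(G,C)$ consists of an $L^p$-admissible operator $B$ and of maps $f:X\times U\times W\to Z$ and $k:Y\to U$ that are Lipschitz on bounded sets. We write $F(x,y,w)=f(x,k(y),w)$.
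\end{defn}

The delay-free system of the loop is
\begin{equation}\label{eq:nom}
\dot\xi(t)=G\xi(t)+BF(\xi(t),C\xi(t),w(t)).
\end{equation}
Disturbances $w$ are strongly measurable and essentially bounded. Solutions are mild solutions, that is, continuous solutions of the variation of constants formula. Ordinary differential equations with state feedback correspond to
\begin{equation}\label{eq:ode}
X=Y=Z=\R^n,\qquad G=0,\qquad B=C=I,\qquad \dim W<\infty.
\end{equation}
Below, $\oplus$ stands either for the maximum or for the sum. Both readings are allowed, as long as the same one is used in hypothesis and conclusion.

\begin{defn}[Set ISS]
A nonempty set $A$ is ISS without delay, with transient bound $\beta\in\mathcal{KL}$ and gain $\gamma\in\mathcal G$, if all solutions of \eqref{eq:nom} exist for $t\geqslant0$ and satisfy
\begin{equation}\label{eq:iss}
|\xi(t)|_A\leqslant\beta(|\xi(0)|_A,t)\oplus\gamma(\|w\|).
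\end{equation}
\end{defn}

We will use the following standard comparison principle.

\begin{prop}[see \cite{sontag} and Lemma 1 in \cite{teel}]\label{pr:comp}
For each $\alpha\in\mathcal K$ there is $\beta_\alpha\in\mathcal{KL}$ with the following property. Let $c\geqslant0$, and let $V\geqslant0$ be locally absolutely continuous with $\dot V(t)\leqslant-\alpha(V(t))$ for almost all $t$ at which $V(t)\geqslant c$. Then $V(t)\leqslant\max\{\beta_\alpha(V(0),t),c\}$.
\end{prop}

\subsection{Systems with input delay}
A \emph{delay} is any measurable function $\tau:\R_{\geqslant0}\to\R_{\geqslant0}$. A constant delay is identified with its value. The delayed system, started at $t_0\geqslant0$, is
\begin{equation}\label{eq:del}
\begin{aligned}
\dot x(t)&=Gx(t)+BF\big(x(t),y(t-\tau(t)),w(t)\big),\qquad x(t_0)=x_0,\\
y(t)&=Cx(t)\ \text{ for } t\geqslant t_0,\qquad y(t)=\phi(t)\ \text{ for } t<t_0.
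\end{aligned}
\end{equation}
Thus the plant receives $u(t-\tau(t))$, where $u=k(y)$. The history $\phi:(-\infty,t_0)\to Y$ is bounded and continuous. We say that the data are \emph{bounded by $\Delta$} if $\max\{|x_0|_A,\|\phi\|,\|w\|\}\leqslant\Delta$, with $t_0$ arbitrary. The \emph{delay error} is
\[
\theta(t)=y(t-\tau(t))-y(t).
\]

By \eqref{eq:adm}, a forcing term bounded by $Q$ contributes at most $\kappa_1Qh^{1/p}$ to the state during a time $h\leqslant1$. The usual contraction argument therefore solves \eqref{eq:del} on an interval whose length depends only on bounds for the current state, the past output and $w$. Hence there is a unique maximal solution, and it is unbounded if its interval of existence is bounded. In that case we speak of \emph{finite escape}. Finite escape does not occur when $F$ is globally Lipschitz.

\begin{defn}[Size of a delay]\label{def:size}
For $a\geqslant0$ let $E_a=\{s\in[0,1]:\tau(a+s)\leqslant s\}$. Define
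\begin{align*}
m(\tau)&=\sup_{a\geqslant0}\ \meas\big([0,1]\setminus E_a\big),\\
\rho(\tau)&=\sup_{a\geqslant0}\ \sup_{|v|\leqslant1}\int_{E_a}\big|CT(s-\tau(a+s))v-CT(s)v\big|\,ds.
\end{align*}
The size of $\tau$ and its mean are, respectively,
\[
d(\tau)=m(\tau)+\rho(\tau),\qquad
\langle\tau\rangle=\sup_{a\geqslant0}\int_a^{a+1}\min\{\tau(t),1\}\,dt.
\]
\end{defn}

The term $m$ measures for how long, within a unit window, the plant uses data that predate the window. The term $\rho$ measures how much the delay distorts the free outputs of the linear part. Neither depends on $B$, $f$, $k$ or $A$. In the case \eqref{eq:ode} we have $\rho=0$.

\section{Main Results}\label{sec:main}
\subsection{Estimates of the delay error}
We begin with three lemmas. The first shows that $m(\tau)$ and $\langle\tau\rangle$ are small together.

\begin{lemma}\label{le:mean}
Every delay satisfies $\frac12\langle\tau\rangle\leqslant m(\tau)\leqslant2\langle\tau\rangle^{1/2}$.
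\end{lemma}
\begin{proof}
Fix $a$ and write $\tau_a(s)=\tau(a+s)$. The set $\{r\in[0,s]:\tau_a(s)>s-r\}$ has length $\min\{\tau_a(s),s\}$. By Tonelli's theorem,
\[
\int_0^1\min\{\tau_a(s),s\}\,ds=\int_0^1\meas\{s\in[r,1]:\tau_a(s)>s-r\}\,dr\leqslant m(\tau).
\]
The functions $\min\{\tau_a(s),1\}$ and $\min\{\tau_a(s),s\}$ agree on $E_a$ and differ by at most $1$ elsewhere. This proves the first inequality.

For $0<h\leqslant1$, the set $[0,1]\setminus E_a$ is contained in $[0,h]\cup\{\tau_a>h\}$. Markov's inequality gives $m(\tau)\leqslant h+\langle\tau\rangle/h$. Taking the infimum over $h$ proves the second inequality.
\end{proof}

The next lemma passes from free outputs to forced outputs. Put $\bar p=p(p+1)$ and $c_0=4+2\|C\|\kappa_1$.

\begin{lemma}\label{le:err}
Let $x$ be a mild solution of $\dot x=Gx+Bg$ on a compact interval $J\subset\R_{\geqslant0}$ of length at most $1$. Let $y$ equal $Cx$ on $J$ and be piecewise continuous before $J$. If $|x(t)|$, $|g(t)|$, $|y(t)|$ and $|y(t-\tau(t))|$ are at most $Q$ for almost all $t\in J$, then
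\[
\|\theta\|_{L^p(J)}\leqslant c_0\,Q\,d(\tau)^{1/\bar p}.
\]
\end{lemma}
\begin{proof}
Write $d=d(\tau)$. Since $|\theta|\leqslant2Q$, we may assume $d\leqslant1$. Divide $J$ into $n$ equal pieces. On a piece with left endpoint $a$, inequality \eqref{eq:adm} gives
\begin{equation}\label{eq:free}
|y(t)-CT(t-a)x(a)|\leqslant\|C\|\kappa_1Qn^{-1/p}.
\end{equation}
The times of this piece with $t-\tau(t)<a$ have measure at most $m(\tau)$, so they contribute at most $2Qm(\tau)$ to $\int|\theta|$. At the remaining times, \eqref{eq:free} applies to both $t$ and $t-\tau(t)$. These times contribute at most $Q\rho(\tau)+2\|C\|\kappa_1Qn^{-1-1/p}$. Summing over the pieces,
\[
\int_J|\theta|\leqslant Q\big(2nd+2\|C\|\kappa_1n^{-1/p}\big).
\]
If $d=0$, let $n\to\infty$. Otherwise take $n=\lceil d^{-p/(p+1)}\rceil\leqslant2d^{-p/(p+1)}$. In both cases $\int_J|\theta|\leqslant c_0Qd^{1/(p+1)}$. The claim follows because $|\theta|^p\leqslant(c_0Q)^{p-1}|\theta|$.
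\end{proof}

Lipschitz constants on product spaces refer to the sum of the norms.

\begin{lemma}\label{le:cmp}
Let $x$ solve \eqref{eq:del} and let $\xi$ solve \eqref{eq:nom} on $[t_1,t]$, with the same $w$, with $\xi(t_1)=x(t_1)$ and with $t-t_1\leqslant N$. Let $L$ be a Lipschitz constant of $F$ on a set containing the arguments of $F$ along both solutions. Then
\[
|x(t)-\xi(t)|\leqslant\Gamma\|\theta\|_{L^p(t_1,t)},\qquad
\Gamma=2\kappa_NL\exp\Big(\frac Np\big(2\kappa_NL(1+\|C\|)\big)^p\Big).
\]
\end{lemma}
\begin{proof}
The two forcing terms differ by at most $L\big((1+\|C\|)|x-\xi|+|\theta|\big)$. By \eqref{eq:adm}, for $s\in[t_1,t]$,
\[
|x(s)-\xi(s)|^p\leqslant(2\kappa_NL)^p\Big(\|\theta\|^p_{L^p(t_1,t)}+(1+\|C\|)^p\int_{t_1}^s|x-\xi|^p\Big).
\]
Gronwall's inequality completes the proof.
\end{proof}

\subsection{Robustness of set ISS to delays of small size}
The passage from finite to infinite time in the next proof follows the trajectory-based method of \cite{mnt,angeli,tan}. Lemma \ref{le:err} supplies the closeness of solutions that this method requires.

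\begin{theo}\label{th:rob}
Consider a loop over $(G,C)$ and a nonempty bounded set $A$. Let $\mu,\Delta>0$, let $\beta\in\mathcal{KL}$, and let $\gamma:\R_{\geqslant0}\to\R_{\geqslant0}$ be nondecreasing. Suppose that all solutions of \eqref{eq:nom} with $\|w\|\leqslant\Delta$ exist for $t\geqslant0$ and satisfy \eqref{eq:iss}. Then there is $\delta^*>0$ such that, whenever $d(\tau)\leqslant\delta^*$ and the data are bounded by $\Delta$, the solution of \eqref{eq:del} exists for all $t\geqslant t_0$ and satisfies
\begin{equation}\label{eq:main}
|x(t)|_A\leqslant\big[\beta(|x_0|_A,t-t_0)\oplus\gamma(\|w\|)\big]+\mu.
\end{equation}
\end{theo}
\begin{proof}
Put $R=\beta(\Delta,0)+\gamma(\Delta)+\Delta+\mu+1$, and choose an integer $N\geqslant1$ with $\beta(R,N)\leqslant\mu/2$. Let
\[
r=(1+\|C\|)\Big(\sup_{z\in A}|z|+R+\beta(R,0)\Big).
\]
On the set $\{|x|,|y|,|w|\leqslant r\}$, let $L$ be a Lipschitz constant of $F$ and let $Q\geqslant r$ be a bound for $|F|$. With $\Gamma$ as in Lemma \ref{le:cmp}, choose $\delta^*>0$ such that
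\[
\Gamma Nc_0Q\,(\delta^*)^{1/\bar p}\leqslant\mu/2.
\]

Let $t\geqslant t_0$ be any time such that the solution exists and satisfies $|x|_A\leqslant R$ on $[t_0,t]$. Put $t_1=\max\{t_0,t-N\}$, and let $\xi$ solve \eqref{eq:nom} with $\xi(t_1)=x(t_1)$ and the same $w$. By \eqref{eq:iss} we have $|\xi|_A\leqslant\beta(R,0)+R$. Hence all arguments of $F$ along $x$ and $\xi$ have norm at most $r$. The interval $[t_1,t]$ is a union of at most $N$ intervals of length at most $1$, so Lemmas \ref{le:err} and \ref{le:cmp} give
\[
|x(t)-\xi(t)|\leqslant\mu/2.
\]
If $t_1=t_0$, this inequality and \eqref{eq:iss} give \eqref{eq:main} at time $t$. If $t_1=t-N$, they give
\[
|x(t)|_A\leqslant\beta(R,N)+\gamma(\|w\|)+\mu/2\leqslant\gamma(\|w\|)+\mu,
\]
which also implies \eqref{eq:main}.

In particular $|x(t)|_A\leqslant R-1$. Since $|x_0|_A<R$, there is no first time at which $|x|_A$ equals $R$. The solution is therefore bounded, it exists for all $t\geqslant t_0$, and \eqref{eq:main} holds throughout.
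\end{proof}

In \cite{sms} the offset enters through a maximum, which is stronger than an additive offset. Under the Lyapunov hypothesis used there, we obtain that form as well.

\begin{cor}\label{cor:ode}
Consider the case \eqref{eq:ode} and any nonempty compact set $A$. Suppose that $V$ is continuously differentiable, that $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\chi\in\mathcal G$, and that
\begin{gather*}
\alpha_1(|x|_A)\leqslant V(x)\leqslant\alpha_2(|x|_A),\\
|x|_A\geqslant\chi(|w|)\implies DV(x)f(x,k(x),w)\leqslant-\alpha_3(|x|_A).
\end{gather*}
Put $\tilde\gamma=\alpha_1^{-1}\circ\alpha_2\circ\chi$. There is $\tilde\beta\in\mathcal{KL}$ with the following property. For all $\mu,\Delta>0$ there is $\delta^*>0$ such that, if $\langle\tau\rangle\leqslant\delta^*$ and the data are bounded by $\Delta$, the solution of \eqref{eq:del} exists for all $t\geqslant t_0$ and
\[
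|x(t)|_A\leqslant\max\{\tilde\beta(|x_0|_A,t-t_0),\ \tilde\gamma(\|w\|),\ \mu\}.
\]
\end{cor}
\begin{proof}
Put $\alpha=\alpha_1^{-1}\circ\alpha_2$ and $\ell(s)=\max\{\chi(s),\alpha^{-1}(\mu)\}$. We claim that there is $\eta\in(0,\alpha^{-1}(\mu))$ such that
\[
|w|\leqslant\Delta,\quad|x|_A\geqslant\ell(|w|)-\eta\implies DV(x)f(x,k(x),w)\leqslant-\tfrac12\alpha_3(|x|_A).
\]
Otherwise there are violating pairs $(x_i,w_i)$ with $\ell(|w_i|)-1/i\leqslant|x_i|_A<\ell(|w_i|)$. They form a bounded sequence. At a limit point, $|x|_A=\ell(|w|)>0$ and $DV(x)f(x,k(x),w)\geqslant-\frac12\alpha_3(|x|_A)$, contrary to the hypothesis.

Apply Proposition \ref{pr:comp} with the rate $\frac12\alpha_3\circ\alpha_2^{-1}$ and the level $c=\alpha_2(\ell(\|w\|)-\eta)$. For $\|w\|\leqslant\Delta$, the delay-free solutions are then bounded and satisfy the maximum form of \eqref{eq:iss}. The gain is $\gamma(s)=\alpha(\ell(s)-\eta)$, and the transient bound $\beta$ depends only on $\alpha_1,\alpha_2,\alpha_3$.

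By compactness there is $\mu'\in(0,\mu/2]$ such that $\gamma+\mu'\leqslant\alpha\circ\ell=\max\{\tilde\gamma,\mu\}$ on $[0,\Delta]$. Here $d(\tau)=m(\tau)\leqslant2\langle\tau\rangle^{1/2}$, so Theorem \ref{th:rob} applies with offset $\mu'$ when $\langle\tau\rangle$ is small. Finally,
\[
\max\{\beta,\gamma\}+\mu'\leqslant\max\{2\beta,\tilde\gamma,\mu\},
\]
and we take $\tilde\beta=2\beta$.
\end{proof}

For a constant delay $h$ we have $\langle h\rangle\leqslant h$. Theorem 4 of \cite{sms} is stated with the segment distance $|x_t|_A=\inf_{z\in A}\max_{-2h\leqslant s\leqslant0}|x(t+s)-z|$. In the proof above $|\dot x|\leqslant Q$ after $t_0$. So this distance is at most $|x(t)|_A+2Qh$ for $t\geqslant t_0+2h$, and at most $|x_{t_0}|_A+2Qh$ before. Using the offset $\mu'/2$ and requiring $4Qh\leqslant\mu'$ therefore recovers that theorem in its original form.

\subsection{Characterization of the delays that preserve set ISS}
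We can now state the central result.

\begin{theo}\label{th:iff}
For any sequence of delays $(\tau_j)$, the following are equivalent.
\begin{enumerate}
\item $d(\tau_j)\to0$.
\item Take any loop over $(G,C)$, any bounded set $A$ that is ISS without delay with some $(\beta,\gamma)$, and any $\mu,\Delta>0$. Then, for all large $j$, every solution of \eqref{eq:del} with $\tau=\tau_j$ and data bounded by $\Delta$ exists for $t\geqslant t_0$ and satisfies \eqref{eq:main}.
\item Take any loop over $(G,C)$ for which $A=\{0\}$ is ISS without delay, and any $\Delta>0$. Then, for all large $j$, no solution of \eqref{eq:del} with $\tau=\tau_j$ and data bounded by $\Delta$ has finite escape.
\end{enumerate}
\end{theo}
\begin{proof}
Theorem \ref{th:rob} shows that 1) implies 2), and 2) clearly implies 3). We assume that 1) fails and construct a loop that violates 3).

\emph{Step 1: the loop.} Since $D(G)$ is dense and $C\neq0$, there is $b\in D(G)$ with $|Cb|=1$. Choose a bounded real linear functional $\psi$ with $\psi(b)=1$, and put
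\[
\lambda=\omega+M\|\psi\|\,|Gb|+1,\qquad Px=-\psi(x)Gb-\lambda x.
\]
By the bounded perturbation theorem, $G+P$ generates a semigroup $S$ with $\|S(t)\|\leqslant Me^{-t}$. Since $(G+P)b=-\lambda b$, we have $S(t)b=e^{-\lambda t}b$. Let $\sat r=\max\{-1,\min\{r,1\}\}$. Take $Z=X$, $B=I$, $U=Y$, $k(y)=y$, $W=\R$ and
\[
f(x,u,w)=Px+\Big[\lambda\big(\psi(x)-\sat\psi(x)\big)+w\,(1+|x|^2)\,|u-Cx|\Big]b.
\]
This map is Lipschitz on bounded sets.

In the rest of the proof, all signals, including the delay, are written as functions of $s=t-t_0$. Let $v=x_0$ and $q(s)=\psi(S(s)v)$. Variation of constants with respect to $S$ gives $x(s)=S(s)v+\eta(s)b$, where $\eta$ is real and locally absolutely continuous, $\eta(0)=0$, and
\begin{equation}\label{eq:eta}
\dot\eta=\lambda q-\lambda\sat(\eta+q)+w\,(1+|x|^2)\,|\theta|.
\end{equation}

\emph{Step 2: ISS without delay.} In the absence of delay, $\theta=0$. With $c=2\lambda M\|\psi\|$, equation \eqref{eq:eta} gives, almost everywhere,
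\[
\frac{d}{ds}|\eta|\leqslant-\lambda\min\{|\eta|,1\}+c|v|e^{-s}.
\]
Hence $|\eta|\leqslant c|v|$, and the solution is global. It follows that $\lambda\min\{|\eta|,1\}\geqslant\nu|\eta|$ with $\nu=1/(2+2c|v|)\leqslant1/2$. Integrating again gives $|\eta(s)|\leqslant2c|v|e^{-\nu s}$. Thus
\[
|x(s)|\leqslant(M+2c|b|)\,|v|\,e^{-s/(2+2c|v|)},
\]
and $\{0\}$ is ISS without delay, with gain zero.

\emph{Step 3: a necessary condition for existence on a unit interval.} Return to the delayed system. Let $|v|\leqslant1$, and let $w$ be a constant of sign $\sigma\in\{+1,-1\}$. Put $c_1=\lambda(1+M\|\psi\|)$. Since $|\eta|\,|b|\leqslant|x|+M$, there is $c_2>0$, depending only on $M$ and $|b|$, with $1+|x|^2\geqslant c_2(1+\eta^2)$. By \eqref{eq:eta},
\begin{equation}\label{eq:ric}
\sigma\dot\eta\geqslant-c_1+c_2|w|(1+\eta^2)|\theta|\geqslant-c_1.
\end{equation}
If the solution exists for $s\in[0,1]$, we divide by $1+\eta^2$ and integrate to obtain
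\begin{equation}\label{eq:atan}
c_2|w|\int_0^1|\theta|\,ds\leqslant c_1+\arctan(\sigma\eta(1))<c_1+\frac\pi2.
\end{equation}

\emph{Step 4: a lower bound on the delay error.} We claim that there is $\varepsilon>0$ with the following property. For infinitely many $j$, one can choose $t_0$, $\sigma$, $|v|\leqslant1$ and $\|\phi\|\leqslant c_1+1$ such that, for every constant $w$ of sign $\sigma$, existence of the solution on $[0,1]$ implies $\int_0^1|\theta|\geqslant\varepsilon$.

Suppose first that $m(\tau_j)\not\to0$. Then $m(\tau_j)>\varepsilon$ for some $\varepsilon>0$ and infinitely many $j$. For such $j$, choose $t_0$ so that $[0,1]\setminus E_{t_0}$ has measure greater than $\varepsilon$. Take $\sigma=1$, $v=0$ and $\phi\equiv-(c_1+1)Cb$. By \eqref{eq:ric}, $\eta\geqslant-c_1$ on $[0,1]$. Outside $E_{t_0}$ we have $\theta=-(c_1+1+\eta)Cb$, so $|\theta|\geqslant1$ there. The claim follows in this case.

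Suppose now that $m(\tau_j)\to0$. Then $\rho(\tau_j)\not\to0$, and $\langle\tau_j\rangle\to0$ by Lemma \ref{le:mean}. Define $\rho_S$ like $\rho$, with $S$ in place of $T$. The function $T(\cdot)v$ is a mild solution of $\dot x=(G+P)x+g$ with $g=-PT(\cdot)v$. Apply Lemma \ref{le:err} to it, with the generator $G+P$, with $B=I$ and $p=1$, and with zero history. This gives a constant $c_3$ such that
\[
\rho(\tau)\leqslant c_3\big(m(\tau)+\rho_S(\tau)\big)^{1/2}\quad\text{for every delay }\tau.
\]
Hence there is $\varepsilon>0$ such that $\rho_S(\tau_j)>4\varepsilon$ and $c_1\langle\tau_j\rangle\leqslant\varepsilon$ for infinitely many $j$. For such $j$, take $\phi=0$ and choose $t_0$ and $|v|\leqslant1$ with
\[
\int_{E_{t_0}}|\theta_0|>4\varepsilon,\qquad\theta_0(s)=CS(s-\tau_j(s))v-CS(s)v.
\]
For $\sigma=\pm1$ define
\[
E^\sigma=\{s\in E_{t_0}:\ |\theta_0(s)-\sigma rCb|\geqslant|\theta_0(s)|\text{ for all }r\geqslant0\}.
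\]
These sets are measurable, since it suffices to test rational $r$. They cover $E_{t_0}$, because a convex function on $\R$ cannot fall below its value at zero on both sides of zero. Choose $\sigma$ with $\int_{E^\sigma}|\theta_0|>2\varepsilon$.

For $s\in E^\sigma$ we have $\theta(s)=\theta_0(s)-\sigma r(s)Cb$, where by \eqref{eq:ric}
\[
r(s)=\sigma\big(\eta(s)-\eta(s-\tau_j(s))\big)\geqslant-c_1\tau_j(s).
\]
If $r(s)\geqslant0$, then $|\theta(s)|\geqslant|\theta_0(s)|$. If $r(s)<0$, then $|\theta(s)|\geqslant|\theta_0(s)|-c_1\tau_j(s)$. Since $\tau_j\leqslant1$ on $E_{t_0}$, we obtain $\int_0^1|\theta|\geqslant2\varepsilon-c_1\langle\tau_j\rangle\geqslant\varepsilon$. This proves the claim.

\emph{Step 5: conclusion.} Take $w\equiv\sigma(c_1+\pi/2)/(c_2\varepsilon)$. The data are bounded independently of $j$. For infinitely many $j$, existence on $[0,1]$ would contradict \eqref{eq:atan}, so the solution has finite escape. Thus 3) fails.
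\end{proof}

One of the two signs occurs for infinitely many $j$. The corresponding constant $w$ can be built into $f$, so finite escape also occurs in a loop with no disturbance. Taking $\tau_j\equiv h>0$ shows that the restriction $\Delta$ in Theorem \ref{th:rob} cannot be dropped in general. Example 1 shows the same for the offset.

\subsection{Removal of the offset and the restriction}
Under global Lipschitz and exponential hypotheses, as in \cite{pepefridman,dpf}, the same size $d(\tau)$ gives a global result.

\begin{theo}\label{th:exp}
Let $F$ be globally Lipschitz, and let $A\subset\ker C$ be nonempty and possibly unbounded. Suppose that, for some $K\geqslant1$, $\sigma>0$ and $\gamma_0\geqslant0$, all solutions of \eqref{eq:nom} satisfy
\[
|\xi(t)|_A\leqslant Ke^{-\sigma t}|\xi(0)|_A+\gamma_0\|w\|.
\]
For all $\varepsilon\in(0,\sigma)$ and $h>0$ there is $\delta^*>0$ such that, if $\tau\leqslant h$ and $d(\tau)\leqslant\delta^*$, every solution of \eqref{eq:del} satisfies
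\[
|x(t)|_A\leqslant(K+\varepsilon)e^{-(\sigma-\varepsilon)(t-t_0)}\max\{|x_0|_A,\|\phi\|\}+(\gamma_0+\varepsilon)\|w\|,\qquad t\geqslant t_0.
\]
\end{theo}
\begin{proof}
Choose an integer $N\geqslant1$ such that
\[
q=\max\Big\{\frac K{K+\varepsilon},\ Ke^{-\varepsilon N}+\frac{\gamma_0}{\gamma_0+\varepsilon}\Big\}<1.
\]
Fix $r_0>\max\{|x_0|_A,\|\phi\|\}$ and define, for $t\in\R$,
\[
H(t)=(K+\varepsilon)r_0e^{-(\sigma-\varepsilon)(t-t_0)}+(\gamma_0+\varepsilon)\|w\|.
\]
Then $H>0$, $\|w\|\leqslant H/\varepsilon$, and $H(t-s)\leqslant e^{(\sigma-\varepsilon)s}H(t)$ for $s\geqslant0$. In this proof, $c$ denotes constants that do not depend on the data, on $r_0$, on $t$, or on the delay $\tau\leqslant h$.

Suppose that there is a first time $t>t_0$ with $|x(t)|_A=H(t)$, and put $t_1=\max\{t_0,t-N\}$. Since $A\subset\ker C$, we have $|Cx|\leqslant\|C\|\,|x|_A$. Hence $|y(s)|\leqslant(1+\|C\|)H(s)$ for all $s\leqslant t$. In particular, $|y(s)|$ and $|y(s-\tau(s))|$ are at most $cH(t)$ on $[t_1,t]$.

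Let $\zeta$ solve \eqref{eq:nom} with zero disturbance, starting from a point $\zeta(t_1)\in A$ with $|x(t_1)-\zeta(t_1)|\leqslant2H(t_1)$. Then $|\zeta|_A\equiv0$, so $C\zeta\equiv0$. The difference $x-\zeta$ therefore has output $y$ and forcing term
\[
g(s)=F\big(x(s),y(s-\tau(s)),w(s)\big)-F(\zeta(s),0,0),
\]
which satisfies $|g|\leqslant c|x-\zeta|+cH(t)$. As in Lemma \ref{le:cmp}, inequality \eqref{eq:adm} and Gronwall's inequality give $|x-\zeta|\leqslant cH(t)$ on $[t_1,t]$, and hence $|g|\leqslant cH(t)$. Lemma \ref{le:err}, applied to $x-\zeta$, yields $\|\theta\|_{L^p(t_1,t)}\leqslant c\,d(\tau)^{1/\bar p}H(t)$.

Now let $\xi$ solve \eqref{eq:nom} with the disturbance $w$ and with $\xi(t_1)=x(t_1)$. If $t_1=t_0$, the hypothesis gives $|\xi(t)|_A\leqslant qH(t)$ directly. If $t_1=t-N$, it gives
\[
|\xi(t)|_A\leqslant Ke^{-\sigma N}H(t-N)+\gamma_0\|w\|\leqslant qH(t).
\]
By Lemma \ref{le:cmp}, $H(t)=|x(t)|_A\leqslant\big(q+c\,d(\tau)^{1/\bar p}\big)H(t)$. This is impossible if $c(\delta^*)^{1/\bar p}<1-q$. Thus $|x|_A<H$ at all times. Let $r_0$ decrease to $\max\{|x_0|_A,\|\phi\|\}$.
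\end{proof}

\subsection{Checking the condition}
Call a sequence of delays \emph{harmless} if it has the equivalent properties of Theorem \ref{th:iff}. We say that \emph{small constant delays are harmless} if every sequence of constant delays tending to zero is harmless. Since $m(h)=h$ for $h\leqslant1$, this means that $\rho(h)\to0$ as $h\to0$. Put $C_1=\|C\|Me^\omega$.

\begin{theo}\label{th:nc}
\begin{enumerate}
\item Suppose that $s\mapsto CT(s)$ is continuous in operator norm on $(0,\infty)$. Then $(\tau_j)$ is harmless if and only if $\langle\tau_j\rangle\to0$. The hypothesis holds if $\dim X<\infty$, if $T$ is analytic, or if $X$ is reflexive and $C$ is compact.
\item Suppose that $C=I$. Then small constant delays are harmless if and only if $T$ is continuous in operator norm on $(0,\infty)$.
\end{enumerate}
\end{theo}
\begin{proof}
1) By Lemma \ref{le:mean}, it suffices to show that $\langle\tau_j\rangle\to0$ implies $\rho(\tau_j)\to0$. Let $0<h\leqslant\eta\leqslant1/2$. In the integral defining $\rho(\tau)$, the times with $s\leqslant2\eta$ or $\tau(a+s)>h$ have measure at most $2\eta+\langle\tau\rangle/h$. Hence
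\[
\rho(\tau_j)\leqslant2C_1\Big(2\eta+\frac{\langle\tau_j\rangle}h\Big)+\sup\big\{\|CT(s)-CT(s')\|:\ s,s'\in[\eta,1],\ |s-s'|\leqslant h\big\}.
\]
Let $j\to\infty$, then $h\to0$, then $\eta\to0$.

In the first two listed cases, $T$ itself is norm continuous on $(0,\infty)$. In the third, $T^*$ is strongly continuous and $C^*$ is compact. Hence $T(s)^*C^*$ is norm continuous, and so is $CT(s)$.

2) Sufficiency follows from 1). For necessity, let $0<h,\eta\leqslant1/2$ and $t\geqslant\eta$. For $s\in[0,\eta]$, the semigroup law gives
\[
|T(t+h)v-T(t)v|\leqslant Me^{\omega t}|T(s+h)v-T(s)v|.
\]
Averaging over $s$ yields $\|T(t+h)-T(t)\|\leqslant Me^{\omega t}\rho(h)/\eta$. If $\rho(h)\to0$, then $T$ is uniformly norm continuous on compact subsets of $(0,\infty)$.
\end{proof}

In Hilbert spaces, constant delays admit a frequency-domain test for every $C$. The proof that the test is sufficient adapts the Plancherel argument behind You's characterization of norm continuous semigroups \cite{you,en}. The converse uses the classical device of a delay equal to half the period of a fast oscillation; see \cite{datko,bp}.

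\begin{theo}\label{th:hilbert}
Let $X,Y$ be complex Hilbert spaces and let $G,C$ be complex linear. Put $\lambda=\omega+1$ and $R(\nu)=(\lambda+i\nu-G)^{-1}$ for $\nu\in\R$. The following are equivalent.
\begin{enumerate}
\item Small constant delays are harmless.
\item Whenever $D_0:X\to X$ and $D_1:Y\to X$ are bounded linear operators such that $G+D_0+D_1C$ generates an exponentially stable semigroup, the equation
\[
\dot x(t)=(G+D_0)x(t)+D_1Cx(t-h)
\]
is exponentially stable for all sufficiently small $h>0$.
\item $\|CR(\nu)\|\to0$ as $|\nu|\to\infty$.
\end{enumerate}
\end{theo}
\begin{proof}
Theorem \ref{th:exp} with $A=\{0\}$ shows that 1) implies 2).

\emph{2) implies 3).} Suppose that 3) fails. Then there are $|\nu_j|\to\infty$ and unit vectors $b_j$ with $\inf_j|CR(\nu_j)b_j|>0$. We have $R(\nu)v=\int_0^\infty e^{-(\lambda+i\nu)s}T(s)v\,ds$, and $T^*$ is also strongly continuous. By the Riemann--Lebesgue lemma, $R(\nu)$ and $R(\nu)^*$ tend strongly to zero as $|\nu|\to\infty$.

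Pass to a subsequence along which $b_j$ converges weakly, and subtract the weak limit. This changes $CR(\nu_j)b_j$ by a term tending to zero. After discarding finitely many terms and rescaling, $(b_j)$ is bounded and weakly null, and $y_j=CR(\nu_j)b_j$ has norm $1$. The sequence $(y_j)$ is weakly null as well, because $(y_j,z)=(b_j,R(\nu_j)^*C^*z)\to0$ for each $z\in Y$. Along a further subsequence,
\[
|(y_j,y_l)|+|(b_j,b_l)|\leqslant2^{-j-l}\qquad(j\neq l,\ \ j,l\geqslant1).
\]

Put $s_j=\frac12+i\nu_j$, $h_j=\pi/|\nu_j|$ and $a_j=e^{-s_jh_j}-1=-1-e^{-h_j/2}$, so that $|a_j|\geqslant1$. The absolute off-diagonal row sums of both Gram matrices are at most $1/2$. For finitely supported scalars $(c_j)$ we therefore have
\[
\Big|\sum c_jy_j\Big|^2\geqslant\frac12\sum|c_j|^2,\qquad
\Big|\sum\frac{c_j}{a_j}b_j\Big|^2\leqslant\Big(\sup_j|b_j|^2+\frac12\Big)\sum|c_j|^2.
\]
Thus $D_1y_j=b_j/a_j$ defines a bounded operator on the closed span of the $y_j$. Extend it by zero on the orthogonal complement, and put $D_0=-(\lambda-\frac12)I-D_1C$.

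The operator $G+D_0+D_1C=G-\omega-\frac12$ generates an exponentially stable semigroup. On the other hand, the nonzero vector $v_j=R(\nu_j)b_j$ satisfies $(\lambda+i\nu_j-G)v_j=a_jD_1Cv_j$. This says that $x(t)=e^{s_jt}v_j$ solves the equation with delay $h_j$. These solutions grow exponentially and $h_j\to0$, so 2) fails.

\emph{3) implies 1).} Let $|v|\leqslant1$. Put $z(s)=se^{-\lambda s}CT(s)v$ for $s\geqslant0$ and $z(s)=0$ for $s<0$. The Fourier transform of $z$ is $CR(\nu)^2v$. Plancherel's theorem in $X$ gives $\frac1{2\pi}\int_\R|R(\nu)v|^2d\nu\leqslant M^2$. Plancherel's theorem in $Y$ then gives
\[
\|z(\cdot-h)-z\|_{L^2(\R)}\leqslant M\epsilon(h),\qquad\epsilon(h)=\sup_{\nu\in\R}|e^{-i\nu h}-1|\,\|CR(\nu)\|.
\]
Since $\|CR(\nu)\|$ is bounded and vanishes at infinity, $\epsilon(h)\to0$ as $h\to0$.

Let $0<h\leqslant\eta\leqslant1/2$. We have $CT(s)v=s^{-1}e^{\lambda s}z(s)$, and the scalar factor is bounded and Lipschitz on $[\eta,1]$. Splitting the integral that defines $\rho(h)$ at $s=2\eta$, we obtain
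\[
\rho(h)\leqslant4C_1\eta+c_\eta\big(\epsilon(h)+h\big),
\]
where $c_\eta$ does not depend on $h$. Let $h\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Comparative Review}
The results relate to the closest earlier work as follows.
\begin{itemize}
\item Theorem 4 of \cite{sms} concerns constant delays and compact sets containing the origin, and its proof also assumes that the vector field vanishes when its arguments lie in $A$. Corollary \ref{cor:ode} gives the same gain for every compact set and for time-varying, unbounded delays of small mean. By Theorem \ref{th:nc}, no weaker smallness condition on the delays serves all finite-dimensional loops. Theorem \ref{th:rob} needs neither a Lyapunov function nor finite dimension, and it also retains the transient bound.
\item The trajectory-based results \cite{mnt,angeli,tan} start from closeness or stability estimates on finite intervals. Theorem \ref{th:iff} gives a condition on $(G,C,\tau)$ alone. It also shows that this condition is already forced by the absence of finite escape.
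\item Norm continuity and compactness are known sufficient conditions for linear equations with constant delay \cite{bp,bf}. Theorem \ref{th:nc} gives conditions of this kind for nonlinear set ISS and measurable delays, and shows that norm continuity is necessary under state feedback. Theorem \ref{th:hilbert} shows that, for constant delays in complex Hilbert spaces, the linear and nonlinear problems have the same answer.
\end{itemize}
Our necessity statements concern the class of all loops over $(G,C)$. A particular loop may tolerate delays that are not harmless, and the criteria of \cite{lrw,guo} address that question for linear systems. Unbounded measurement operators are not covered. Neither is the multistable notion of ISS in \cite{efimov}, which does not require an estimate of the form \eqref{eq:iss}.

\section{Comparison using Examples}\label{sec:ex}
\subsection{Example 1}
As in \cite{sms}, consider a Stuart--Landau oscillator realized by feedback:
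\[
\dot z(t)=k(z(t-\tau(t)))+w(t),\qquad k(z)=(1+i-|z|^2)z,\qquad z\in\mathbb C.
\]
Let $A$ be the closed unit disc. The vector field does not vanish on $A$. Without delay, the distance $r=|z|-1$ satisfies $\dot r\leqslant-2r+|w|$ outside $A$. Hence
\[
|z(t)|_A\leqslant e^{-2t}|z(0)|_A+\tfrac12\|w\|.
\]
By Theorem \ref{th:rob} and Lemma \ref{le:mean}, this estimate persists with any prescribed offset and restriction when $\langle\tau\rangle$ is small. For instance, let $\tau(t)=t$ on the intervals $[j,j+\varepsilon]$, $j\in\mathbb N$, and let $\tau(t)=\varepsilon$ elsewhere. This delay is unbounded, and $\langle\tau\rangle\leqslant2\varepsilon$.

The offset cannot be zero. For a small constant delay $h>0$, the equation $\nu\cos\nu h=1$ has a root $\nu$ near $1$. Then $z(t)=(1+\nu\sin\nu h)^{1/2}e^{i\nu t}$ is a solution with $w=0$ that stays at a fixed positive distance from $A$.

\subsection{Example 2}
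The heat semigroup on $L^2(0,\pi)$ is analytic. So for parabolic loops over it, with any nonzero bounded measurement, the harmless sequences are exactly those with $\langle\tau_j\rangle\to0$.

For the wave equation on $X=H_0^1(0,\pi)\times L^2(0,\pi)$, the answer depends on the sensor. If $C$ returns the displacement as an element of $L^2$, or finitely many spatial averages of the velocity, then $C$ is compact. The harmless sequences are again those with $\langle\tau_j\rangle\to0$.

Suppose instead that $C$ returns the whole velocity profile. Let $e_j$ be the $j$-th normalized sine mode and take $v=(0,e_j)$. Then $CT(s)v=\cos(js)e_j$, and
\[
\rho(\pi/j)\geqslant2\int_{\pi/j}^1|\cos js|\,ds\longrightarrow\frac4\pi.
\]
So small constant delays are not harmless, in agreement with the phenomenon found in \cite{datko}.

\subsection{Example 3}
Constant and time-varying delays can behave differently, even for a unitary group. Let $X$ be the Hilbert sum of the spaces $\mathbb C^n$, $n\geqslant1$, and let $Y=\ell^2$. Define
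\[
(T(s)v)_{n,l}=e^{2\pi inls}v_{n,l}\quad(1\leqslant l\leqslant n),\qquad(Cv)_n=n^{-1/2}\sum_{l=1}^nv_{n,l}.
\]
Then $\|C\|=1$, and orthogonality gives $\int_0^1|(CT(s)v)_n|^2ds=n^{-1}\sum_l|v_{n,l}|^2$. Treating the blocks $n\leqslant N$ and $n>N$ separately, we obtain $\rho(h)\leqslant2\pi N^2h+2N^{-1/2}$ for every $N$. Thus small constant delays are harmless.

Sampling with period $1/j$ corresponds to the delay $\tau_j(t)=t-\lfloor jt\rfloor/j$. Let $v$ have the entries $j^{-1/2}$ in block $j$ and zero elsewhere. The held output has norm $1$ at all times, whereas $\int_0^1|CT(s)v|\,ds\leqslant j^{-1/2}$. Hence $\rho(\tau_j)\geqslant1-j^{-1/2}$. Every loop over this pair retains ISS of bounded sets, in the sense of \eqref{eq:main}, under small constant delays. Yet by Theorem \ref{th:iff}, some ISS loop has finite escape from bounded data under arbitrarily fast periodic sampling.

\section{Conclusion}\label{sec:con}
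For semilinear loops with a given generator and a given nonzero bounded measurement, the size $d(\tau)$ decides whether a sequence of input delays can be neglected. If it tends to zero, every ISS estimate for a bounded set is retained, with an offset that tends to zero and a restriction that tends to infinity. If it does not, some ISS loop has finite escape from bounded data. The corresponding question for unbounded measurement operators, such as boundary velocity sensors, is left open here.

\begin{thebibliography}{99}
\bibitem{sontag} E. D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Automat. Control}, vol. 34, 1989.
\bibitem{teel} A. R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.
\bibitem{nesicteel} D. Ne\v{s}i\'c and A. R. Teel, ``Input-to-state stability of networked control systems,'' \emph{Automatica}, vol. 40, 2004.
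\bibitem{mmd} F. Mazenc, M. Malisoff and T. N. Dinh, ``Robustness of nonlinear systems with respect to delay and sampling of the controls,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{pepefridman} P. Pepe and E. Fridman, ``On global exponential stability preservation under sampling for globally Lipschitz time-delay systems,'' \emph{Automatica}, vol. 82, 2017.
\bibitem{dpf} M. Di Ferdinando, P. Pepe and E. Fridman, ``Exponential input-to-state stability of globally Lipschitz time-delay systems under sampled-data noisy output feedback and actuation disturbances,'' \emph{Int. J. Control}, doi:10.1080/00207179.2019.1662949.
\bibitem{mmn} F. Mazenc, M. Malisoff and S.-I. Niculescu, ``Stability and control design for time-varying systems with time-varying delays using a trajectory-based approach,'' \emph{SIAM J. Control Optim.}, vol. 55, 2017.
\bibitem{efimov} D. Efimov, J. Schiffer and R. Ortega, ``Robustness of delayed multistable systems with application to droop-controlled inverter-based microgrids,'' \emph{Int. J. Control}, vol. 89, 2016.
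\bibitem{sms} P. Sinha, I.-C. Mor\u{a}rescu and S. Srikant, ``Set input-to-state stability under input delays for nonlinear systems with disturbances,'' arXiv preprint, July 2022.
\bibitem{datko} R. Datko, ``Not all feedback stabilized hyperbolic systems are robust with respect to small time delays in their feedbacks,'' \emph{SIAM J. Control Optim.}, vol. 26, 1988.
\bibitem{lrw} H. Logemann, R. Rebarber and G. Weiss, ``Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
\bibitem{guo} F. Guo, B. Tang and F. Huang, ``Robustness with respect to small delays for exponential stability of abstract differential equations in Banach spaces,'' \emph{ANZIAM J.}, vol. 47, 2006.
\bibitem{bp} A. B\'atkai and S. Piazzera, \emph{Semigroups for Delay Equations}. A K Peters, 2005.
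\bibitem{bf} A. B\'atkai and B. Farkas, ``On the effect of small delays to the stability of feedback systems,'' in \emph{Evolution Equations: Applications to Physics, Industry, Life Sciences and Economics}. Birkh\"auser, 2003.
\bibitem{lrt} H. Logemann, R. Rebarber and S. Townley, ``Stability of infinite-dimensional sampled-data systems,'' \emph{Trans. Amer. Math. Soc.}, vol. 355, 2003.
\bibitem{mnt} L. Moreau, D. Ne\v{s}i\'c and A. R. Teel, ``A trajectory based approach for robustness of input-to-state stability,'' in \emph{Proc. American Control Conf.}, 2001.
\bibitem{angeli} D. Angeli and D. Ne\v{s}i\'c, ``A trajectory-based approach for the stability robustness of nonlinear systems with inputs,'' \emph{Math. Control Signals Systems}, vol. 15, 2002.
\bibitem{tan} Y. Tan, D. Ne\v{s}i\'c and A. R. Teel, ``A trajectory based approach for robust stability properties of infinite-dimensional systems,'' \emph{IFAC Proceedings Volumes}, 2007.
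\bibitem{en} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{weiss} G. Weiss, ``Admissibility of unbounded control operators,'' \emph{SIAM J. Control Optim.}, vol. 27, 1989.
\bibitem{you} P. You, ``Characteristic conditions for a $C_0$-semigroup with continuity in the uniform operator topology for $t>0$ in Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol. 116, 1992.
\end{thebibliography}

\end{document}
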